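\documentclass{article}

\usepackage{times}
\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\im}{\operatorname{Im}}
\newcommand{\Arg}{\operatorname{Arg}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\ii}{\mathrm{i}}

\title{The Maximum Number of Real Normals to\\ Fermat Hypersurfaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The number of critical points of the distance function is a basic measure of
the difficulty of a nearest point problem. For Fermat hypersurfaces, the
complex critical points were counted by H.~Lee. He also bounded the number of
real critical points in $n$ variables by $2^{O(n^2)}$, independently of the
degree, and asked for the sharp bound, leaving even $n=3$ open. We answer this
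question in every dimension and every degree $q\ge3$. The maximum is
$2^{n-1}-1$ for the Fermat cone of odd degree, $2^n-1$ for the affine Fermat
hypersurface of odd degree, and $3^n-1$ for the affine Fermat hypersurface of
even degree. The bounds hold for every data point and all positive
coefficients, and they are attained on open sets. The last one extends to
$\ell_p$ spheres with real $p\ge3$ or $1<p\le3/2$. Our starting point is the
reduction, due to Liu and Ye, of the $\ell_q$-regularized Euclidean projection
to two zero finding problems. In our setting the inner problem has several
roots, so the outer problem has exponentially many branches. We continue the
branches to a complex sector, on whose boundary they all satisfy one
inequality, and count their zeros together.
\end{abstract}

\section{Introduction}

Many problems of estimation and approximation ask for the point of a
hypersurface $X\subset\mathbb R^n$ that is nearest to a data point $\mathbf v$:
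\begin{equation}\label{eq:problem}
  \min_{\mathbf x\in X}\ \frac12\|\mathbf x-\mathbf v\|_2^2 .
\end{equation}
A \emph{critical point} of \eqref{eq:problem} is a nonsingular point
$\mathbf x\in X$ at which $\mathbf v-\mathbf x$ is normal to $X$. We denote the
number of real critical points by $N(X,\mathbf v)$. Its study goes back to the
work of Apollonius on the normals to a conic. For an ellipsoid with distinct
axes, the maximum of $N(X,\mathbf v)$ is $2n$.

The simplest analogues of quadrics in higher degree are the (scaled) Fermat
hypersurfaces. Let $a_1,\ldots,a_n>0$. For an odd integer $q\ge3$ and real
numbers $r$ and $p>1$, put
\begin{equation}\label{eq:surfaces}
  X_{q,r}=\Big\{\mathbf x:\sum_{i=1}^n a_ix_i^q=r\Big\},\qquad
  S_p=\Big\{\mathbf x:\sum_{i=1}^n a_i|x_i|^p=1\Big\}.
\end{equation}
The set $X_{q,0}$ is the cone over the projective Fermat hypersurface, and its
only singular point is the origin. The affine Fermat hypersurfaces are
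$X_{q,r}$ with $r\ne0$, and $S_p$ with $p$ even. The Fermat cone of even degree
has no nonzero real point.

Lee~\cite{Lee} counted the complex critical points for Fermat hypersurfaces.
He also showed that the number of real critical points on the cone has a bound
that does not depend on the degree, and he asked for the sharp bound in each
dimension. He observed that the answer seems to be $3$ for the cone in
$\mathbb R^3$, and left this case and all higher dimensions open.

\subsection{Counting Methods Applicable for (\ref{eq:problem})}

For generic $\mathbf v$, the real count is at most the complex count, which is
called the Euclidean distance degree~\cite{DHOST}. For a hypersurface of degree
$q$ this is at most $q\sum_{j=0}^{n-1}(q-1)^j$, and for a cone it is at most
$q\sum_{j=0}^{n-2}(q-1)^j$. The exact values for Fermat hypersurfaces are given
in~\cite{Lee}. For fixed $n\ge3$ they grow with $q$.

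Fewnomial theory~\cite{Khovanskii} bounds the number of nondegenerate real
solutions of a system in terms of its number of monomials. This is the method
of~\cite{Lee}, and it gives a bound of order $2^{\Theta(n^2)}$. The critical
equations have about $3n$ monomials in $n+1$ unknowns, so the improved
fewnomial bound of~\cite{BBS} is of this order as well.

One can also eliminate all unknowns except the Lagrange multiplier. Liu and
Ye~\cite{LiuYe} did so in order to minimize
$\frac12\|\mathbf x-\mathbf v\|_2^2+\lambda\|\mathbf x\|_q$. They fix a scalar
$c$, solve $x_i+cx_i^{q-1}=v_i$ separately for each $i$, and then find $c$ as
the root of an auxiliary function of one variable. Strict convexity makes this
root unique. The same scalar equations govern the nonconvex
problem~\eqref{eq:problem}. However, each of them now has up to three real
roots, and each choice of roots gives a different auxiliary function.

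\subsection{Main Contributions}

We determine $\max_{\mathbf v}N(X,\mathbf v)$ for all Fermat hypersurfaces of
degree at least $3$. For $n\ge2$ and all positive coefficients,
Theorems~\ref{thm:odd} and~\ref{thm:sphere} give the following values.
\begin{center}
\begin{tabular}{llc}
\hline
Hypersurface & Exponent & $\max_{\mathbf v}N(X,\mathbf v)$\\
\hline
$X_{q,0}$ & $q\ge3$ odd & $2^{n-1}-1$\\
$X_{q,r}$, $r\ne0$ & $q\ge3$ odd & $2^n-1$\\
$S_p$ & real $p\ge3$ or $1<p\le3/2$ & $3^n-1$\\
\hline
\end{tabular}
\end{center}
The first row answers Lee's question, and for $n=3$ it confirms the value $3$.
The upper bounds need no genericity assumption. In particular, the critical set
is finite for every $\mathbf v$. Each maximum is attained on an open set.

The main technical step is Theorem~\ref{thm:count}, which counts the zeros of
exponentially many auxiliary functions at once. Suppose that one of them has a
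real zero. We show that this single zero confines all of them to a common
half-plane at each boundary point of a certain complex sector. The argument
principle then gives the total number of their zeros in the sector.

\subsection{Related Work}

Euclidean Distance Degree: The complex theory was developed in~\cite{DHOST};
see~\cite{BKS} for a survey. Sharp real counts are known in fewer cases.
Kozhasov~\cite{Kozhasov} showed that all critical rank-one approximations of a
symmetric tensor can be real. Real normals to plane algebraic curves are
studied in~\cite{PRS}. At $\mathbf v=\mathbf 0$, the critical points on an
affine Fermat hypersurface are eigenvectors of a diagonal tensor. These are
known explicitly~\cite{Robeva}, so the novelty in the last two rows of the
table lies in the upper bounds.

Projection by Zero Finding: The reduction that we use is that of Liu and
Ye~\cite{LiuYe}. Won, Lange and Xu~\cite{WLX} solve the same scalar equations
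by Newton's method in order to project onto $\ell_p$ balls. These works compute
one solution and do not count critical points.

Products over Branches: Coss, Hauenstein, Hong and Molzahn~\cite{CHHM} bounded
the number of equilibria of the Kuramoto model with rank-one coupling by
multiplying a scalar equation over all choices of square roots. We borrow the
idea of forming such a product. Their bound comes from the degree of the
product. A degree bound would grow with $q$ in our problem, which is why we
restrict the count to a sector.

\subsection{Notation}

Vectors are written in bold face. For real $x$ we write
$x^{(m)}=\sgn(x)|x|^m$. The symbol $[E]$ equals $1$ if the statement $E$ holds
and $0$ otherwise. Given a real number $q\ge3$, we put
\[
  m=q-1\ge2,\qquad \bar q=\frac qm,\qquad \theta=\frac\pi q .
\]
A complex multiplier is written $c=|c|e^{\ii\alpha}$ with $|\alpha|<\pi$. A
complex root is written $x=\rho e^{\ii\varphi}$ with $\rho>0$ and
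$\varphi\in\mathbb R$. It is regarded as a point of the Riemann surface of the
logarithm, so that $x^\gamma=\rho^\gamma e^{\ii\gamma\varphi}$. We often
replace $c$ by the variable
\[
  s=c^{-\bar q},
\]
and likewise write $s_0=c_0^{-\bar q}$. The principal argument is denoted by
$\Arg$, and $f\sim g$ means that $f/g\to1$.

\section{The Proposed Counting Method}\label{s:method}

In this section, $q\ge3$ is any real number. We study a system to which all of
our problems will be reduced in Section~\ref{s:results}. Let $I_+$, $I_-$, $J$
be disjoint sets, possibly empty, with union $\{1,\ldots,n\}$. Let $w_i>0$ and
$v_i\ge0$ for all $i$, with $v_i>0$ for $i\in J$. Let $b_0\in\mathbb R$ and
$b_1\ge0$. The unknowns are $c>0$ and a nonzero vector
$\mathbf x\ge\mathbf 0$. They satisfy the inner equations
\begin{align}
  x_i+cx_i^m&=v_i, && i\in I_+,\label{eq:plus}\\
  cx_i^m-x_i&=v_i,\quad x_i>0, && i\in I_-,\label{eq:minus}\\
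  x_i-cx_i^m&=v_i, && i\in J,\label{eq:fold}
\end{align}
and the outer equation
\begin{equation}\label{eq:outer}
  b_0+b_1s+\sum_{i\in I_+}w_ix_i^q-\sum_{i\in I_-\cup J}w_ix_i^q=0 .
\end{equation}
For a given $c$, each of \eqref{eq:plus} and \eqref{eq:minus} determines $x_i$.
Equation~\eqref{eq:fold} has two positive roots for small $c$, which merge and
leave the real axis as $c$ grows.

\subsection{Properties of the Roots of (\ref{eq:plus})--(\ref{eq:fold})}

We first continue the roots to complex values of $c$.

\begin{lemma}\label{lem:roots}
Let $v>0$ and $c\in\mathbb C\setminus(-\infty,0]$. Count roots with
multiplicity.
\begin{enumerate}
\item[(i)] The equation $x+cx^m=v$ has exactly one root $x_+(c)$ with
$|\alpha+m\varphi|<\pi$. If $\alpha>0$, then $-\alpha/m<\varphi<0$.
\item[(ii)] The equation $cx^m-x=v$ has exactly one root $x_-(c)$ with
$|\alpha+m\varphi|<\pi$. If $\alpha>0$, then
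$-\alpha/(m-1)\le\varphi\le-\alpha/m$.
\item[(iii)] The equation $x-cx^m=v$ has exactly two roots with
$|\alpha+(m-1)\varphi|<\pi$. We call them the \emph{paired roots}.
\end{enumerate}
The functions $x_\pm$ are holomorphic, and they are positive for $c>0$.
Uniformly in $|\alpha|\le\pi-2\theta$, the roots are asymptotic to the
following expressions:
\[
\begin{array}{c|ccc}
 & x_+ & x_- & \text{paired roots}\\ \hline
c\to0 & v & c^{-1/(m-1)} & v\ \text{ and }\ c^{-1/(m-1)}\\
c\to\infty & (v/c)^{1/m} & (v/c)^{1/m} & (v/c)^{1/m}e^{\pm\ii\pi/m}
\end{array}
\]
\end{lemma}

\noindent\textbf{Proof: } In the variable $\log x$, each equation is given by
an entire function, and each region is a horizontal strip that moves
continuously with $c$. The moduli of the roots are bounded away from $0$ and
$\infty$, locally uniformly in $c$. Hence the number of roots in a strip is
independent of $c$, provided that no root lies on an edge.

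On an edge in (i) or (ii), $cx^m$ is real, so the equation forces $x$ to be
real. But there $\varphi=(\pm\pi-\alpha)/m$, and so $0<|\varphi|<\pi$. On an
edge in (iii), $cx^{m-1}$ is negative, so $x=v/(1-cx^{m-1})$ is positive. But
there $\varphi=(\pm\pi-\alpha)/(m-1)$, and so $0<|\varphi|<2\pi$. Thus the
edges contain no roots.

Inside the strips of (i) and (ii) we have $|\varphi|<\pi$. In (i), taking
imaginary parts shows that $\varphi$ and $\alpha+m\varphi$ have opposite signs
or both vanish. In (ii), we have $\alpha+m\varphi=\Arg(x+v)=\tau\varphi$ for
some $\tau\in[0,1]$. These facts give the stated bounds on $\varphi$. They also
show that $\varphi=0$ when $c>0$. For such $c$ both equations have exactly one
positive root, and it is simple. This proves (i) and (ii), and holomorphy
follows from the Implicit Function Theorem.

In (iii), let $c>0$ and consider a root with $0<\varphi<\pi/(m-1)$. The
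imaginary part of the equation gives $\sin m\varphi>0$. Since
$m\varphi<2\pi$, we get $\varphi<\pi/m$. Eliminating $\rho$ gives
\[
  cv^{m-1}=\frac{\sin\varphi\,\sin^{m-1}((m-1)\varphi)}{\sin^m(m\varphi)} .
\]
The right side has a positive infimum on $(0,\pi/m)$. Hence, by conjugation
symmetry, for small $c>0$ the strip contains only positive roots. There are two
of these, and both are simple.

Finally, substitute $x=y$ or $x=c^{-1/(m-1)}y$ as $c\to0$, and $x=c^{-1/m}y$ as
$c\to\infty$. The equations become small perturbations of $y=v$, $y^m=y$ or
$y^m=\pm v$. Each entry of the table corresponds to a simple root of the
limiting equation. The nearby root lies in the required strip, and so it is one
of the roots counted above. \hfill$\Box$

\medskip
For $v=0$ we put $x_+(c)=0$ and $x_-(c)=c^{-1/(m-1)}$, in agreement with
\eqref{eq:plus} and \eqref{eq:minus}.

\subsection{Comparing Complex Roots with Real Roots}

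Our first auxiliary function transports a value at a complex point $s$ to a
real point $s_0$ by affine interpolation.

\begin{definition}[Auxiliary Function $L(\cdot)$]\label{def:L}
Let $s\notin\mathbb R$ and $s_0>0$. We define $L:\mathbb C\to\mathbb R$ as the
$\mathbb R$-linear map with $L(1)=1$ and $L(s)=s_0$. Explicitly,
\begin{equation}\label{eq:L}
  L(z)=\frac{|s_0-s|^2}{\im s}\,\im\frac{z}{s_0-s}.
\end{equation}
\end{definition}

We use the following classical representation of complete Bernstein
functions~\cite[Theorem~6.2]{SSV}. Suppose that $H$ is holomorphic on
$\mathbb C\setminus(-\infty,0]$, is nonnegative on $(0,\infty)$, and satisfies
$\im H(s)\cdot\im s\ge0$. Then
\begin{equation}\label{eq:cbf}
  H(s)=A+Bs+\int_{(0,\infty)}\frac{s}{s+\tau}\,d\mu(\tau),
\end{equation}
where $A,B\ge0$ and $\mu$ is a nonnegative measure with
$\int(1+\tau)^{-1}d\mu<\infty$.

\begin{lemma}\label{lem:single}
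Let $v\ge0$. As functions of $s>0$, $x_+^q$ is concave and $x_-^q$ is convex.
For $0<|\arg s|<\pi$ and $s_0>0$, we have
\[
  L\big(x_+(c)^q\big)\ge x_+(c_0)^q,\qquad
  L\big(x_-(c)^q\big)\le x_-(c_0)^q .
\]
\end{lemma}

\noindent\textbf{Proof: } Let $v>0$ and $-\pi<\arg s<0$, so that
$\alpha=-(\arg s)/\bar q\in(0,\pi)$. By Lemma~\ref{lem:roots}, the argument of
$x_+^q$ lies in $(\arg s,0)$, and that of $x_-^q/s$ lies in
$[(\arg s)/(m-1),0]$. The case $\arg s>0$ follows by conjugation. Hence both
$x_+^q$ and $x_-^q/s$ have the form \eqref{eq:cbf}. For $v=0$ these functions
are $0$ and $s^{1/(m-1)}$, and the same conclusion holds.

A direct computation gives
\[
  \frac1{s_0+\tau}-L\Big(\frac1{s+\tau}\Big)
  =\frac{|s-s_0|^2}{(s_0+\tau)|s+\tau|^2}\ge0,\qquad
  s_0^2-L(s^2)=|s-s_0|^2\ge0 .
\]
All claims now follow from \eqref{eq:cbf}, on writing
$\frac{s}{s+\tau}=1-\frac{\tau}{s+\tau}$ for $x_+^q$ and
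$\frac{s^2}{s+\tau}=s-\tau+\frac{\tau^2}{s+\tau}$ for $x_-^q$. \hfill$\Box$

\medskip
The paired roots have a branch point on the positive axis, so this argument
does not apply to them. The next lemma shows that the required inequality
nevertheless holds on two particular rays. It compares \emph{either} complex
root with \emph{either} real root.

\begin{lemma}\label{lem:paired}
Let $v,c_0,x_0>0$ satisfy $x_0-c_0x_0^m=v$, and let $|\alpha|=\pi-2\theta$.
Then the two paired roots of $x-cx^m=v$ are distinct, and each of them
satisfies
\[
  L(x^q)<x_0^q .
\]
\end{lemma}

\noindent\textbf{Proof: } Rescaling $x$ multiplies $s$ and $s_0$ by the same
positive number, which does not change $L$. So we may assume $v=1$. By
conjugation we may assume $\alpha=\pi-2\theta$. Since $x_0=1+c_0x_0^m>1$, we
have
\begin{equation}\label{eq:real}
  x_0^q>(1+c_0)^q>1+qc_0,\qquad c_0\le\frac{x_0-1}{x_0^2}\le\frac14 .
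\end{equation}

\emph{Location of the roots.} Put $\chi=\alpha+m\varphi$. The equation reads
$\rho e^{\ii\varphi}-|c|\rho^me^{\ii\chi}=1$. It holds whenever
\begin{equation}\label{eq:param}
  \rho=\frac{\sin\chi}{\sin(\chi-\varphi)},\qquad
  |c|=\rho^{1-m}\,\frac{\sin\varphi}{\sin\chi},
\end{equation}
and both quantities are positive. Consider the following two ranges, in which
we use $\pi=(m+1)\theta$.
\begin{enumerate}
\item[(a)] $0<\varphi<2\theta/m$. Here $\alpha<\chi-\varphi<\chi<\pi$.
\item[(b)] $\varphi=-\theta-\eta$ with $0<\eta<\theta$. Here
$\chi=-\theta-m\eta$ and $\chi-\varphi=-(m-1)\eta$. These two angles and
$\varphi$ lie in $(-\pi,0)$.
\end{enumerate}
In each range the quantities in \eqref{eq:param} are positive, we have
$|\chi-\varphi|<\pi$, and $|c|$ tends to $0$ at one end and to $\infty$ at the
other. Hence, for each value of $|c|$, each range contains a paired root. By
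Lemma~\ref{lem:roots} there are no others.

\emph{A bound for $L$.} Write $x^q=\rho^qe^{\ii\psi}$, with $\psi=q\varphi$ in
(a) and $\psi=\pi-q\eta$ in (b). In both cases $0<\psi<\pi$. We have
$s=-|s|e^{\ii\pi/m}$. With $t=s_0/|s|=(|c|/c_0)^{\bar q}$, this gives
\[
  L(x^q)=\rho^q\,\frac{\sin(\pi/m-\psi)-t\sin\psi}{\sin(\pi/m)} .
\]
If $\psi\ge\pi/m$, this is negative and we are done. Assume from now on that
$\psi<\pi/m$. Since $\pi/m\le\pi/2$, we obtain
\begin{equation}\label{eq:Lbound}
  L(x^q)\le\rho^q(\cos\psi-t\sin\psi).
\end{equation}

\emph{Range (a).} Since $\chi-\varphi>\alpha\ge\pi/3$, we have
\[
  \rho=\cos\varphi+\cot(\chi-\varphi)\sin\varphi
  \le1+\varphi/\sqrt3\le e^{\varphi/\sqrt3},
\]
and so $\rho^q\le e^{\psi/\sqrt3}$. Suppose first that $|c|\ge c_0$, that is,
$t\ge1$. The function $e^\psi(\cos\psi-\sin\psi)$ decreases on $[0,\pi]$, so
$\cos\psi-\sin\psi\le e^{-\psi}$. Thus \eqref{eq:Lbound} gives $L(x^q)\le1$.

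Suppose next that $|c|<c_0$. We have $\varphi<\pi/(m(m+1))\le\pi/6$, and hence
$\sin\varphi\ge3\varphi/\pi$. Also $(m-1)\varphi<\pi/5$, because
$m(m+1)>5(m-1)$. By \eqref{eq:param},
\[
  |c|\ge\rho^{1-m}\sin\varphi\ge\frac3\pi\,e^{-\pi/(5\sqrt3)}\,\varphi
  >0.66\,\varphi>\frac{\varphi}{\sqrt3}.
\]
The function $e^{\psi/\sqrt3}\cos\psi$ is concave on $[0,\pi/2]$, so it lies
below its tangent at $0$. Therefore
\[
  L(x^q)\le e^{\psi/\sqrt3}\cos\psi\le1+\frac{q\varphi}{\sqrt3}
  \le1+q|c|<1+qc_0 .
\]
In both cases \eqref{eq:real} gives $L(x^q)<x_0^q$.

\emph{Range (b).} Here
\[
  \rho=\frac{\sin(\theta+m\eta)}{\sin((m-1)\eta)},\qquad
  |c|=\rho^{1-m}\,\frac{\sin(\theta+\eta)}{\sin(\theta+m\eta)} .
\]
Suppose first that $\psi\le\pi/3$, that is, $\eta\ge2\theta/3$. The angles
$(m-1)\eta<\theta+m\eta$ lie in $(0,\pi)$, and their sum is at least
$(4m+1)\theta/3\ge\pi$. Hence $\rho\le1$, and \eqref{eq:Lbound} gives
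$L(x^q)\le1<x_0^q$.

The remaining case is $\pi/3<\psi<\pi/m$. Then $m<3$ and
$\eta>(m-1)\theta/m$. It follows that
\[
  \pi-\theta<\theta+m\eta<\pi,\qquad
  \theta<\theta+\eta<\pi-\theta,\qquad
  \frac\pi6\le\frac{(m-1)^2\pi}{m(m+1)}<(m-1)\eta<\frac\pi2 .
\]
Thus $\rho\le2\sin\theta\le\sqrt3$ and $|c|\ge\rho^{1-m}\ge1/3$. By
\eqref{eq:real} we have $|c|>c_0$, so $t>1$. Since $\psi>\pi/4$,
\eqref{eq:Lbound} gives $L(x^q)<0$. \hfill$\Box$

\subsection{Counting the Solutions of (\ref{eq:plus})--(\ref{eq:outer})}

We now substitute the roots into the outer equation.

\begin{definition}[Auxiliary Functions $k(\cdot)$ and $F(\cdot)$]
Let $x_{i,\pm}$ be the roots $x_\pm$ for $v=v_i$. For $j\in J$, let $x_{j,1}$
and $x_{j,2}$ be the paired roots for $v=v_j$. We define
\begin{gather*}
  k(s)=b_0+b_1s+\sum_{i\in I_+}w_ix_{i,+}^q-\sum_{i\in I_-}w_ix_{i,-}^q,\\
  f_\epsilon(s)=k(s)-\sum_{j\in J}w_jx_{j,\epsilon_j}^q
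  \quad\big(\epsilon\in\{1,2\}^J\big),\qquad
  F(s)=\prod_\epsilon f_\epsilon(s).
\end{gather*}
\end{definition}

The product $F$ is symmetric in $x_{j,1}^q$ and $x_{j,2}^q$ for each $j$. The
power sums of these two numbers are holomorphic in $c$, by the residue formula.
Hence $F$ is holomorphic for $|\arg s|<\pi$, and
$F(\bar s)=\overline{F(s)}$.

\begin{theorem}\label{thm:count}
The system \eqref{eq:plus}--\eqref{eq:outer} has at most
\begin{equation}\label{eq:allowance}
  \big(1+[b_0<0]\big)\,2^{|J|}-[I_-=\emptyset]
\end{equation}
solutions. If $b_0\le0$, it has no solution unless
\[
  \kappa:=b_1+\sum_{i\in I_+}w_iv_i^{\bar q}-\sum_{i\in I_-}w_iv_i^{\bar q}>0 .
\]
\end{theorem}

\noindent\textbf{Proof: } We may assume that a solution $(c_0,\mathbf x^0)$
exists. Equation~\eqref{eq:plus} gives $x_i^q\le v_i^{\bar q}s$, with strict
inequality if $x_i>0$. Equation~\eqref{eq:minus} gives $x_i^q>v_i^{\bar q}s$.
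Since $\mathbf x^0\ne\mathbf 0$, \eqref{eq:outer} yields $0<b_0+\kappa s_0$.
This proves the second claim.

Suppose that $J=\emptyset$. The solutions then correspond to the positive zeros
of $k$. This function is real analytic, it is concave by
Lemma~\ref{lem:single}, and $k(0+)=b_0$. If $I_-\ne\emptyset$, then
$k(s)\to-\infty$ as $s\to\infty$, so $k\not\equiv0$. Hence $k$ has at most two
positive zeros, and at most one if $b_0\ge0$. If $I_-=\emptyset$, then some
$v_i$ is positive and $k$ is strictly increasing. It then has at most one
positive zero, and none if $b_0\ge0$. This proves \eqref{eq:allowance} for
$J=\emptyset$.

Now let $M=|J|\ge1$. Put $\beta=\pi-\pi/m$. The sector $|\arg s|\le\beta$
corresponds exactly to $|\alpha|\le\pi-2\theta$. Let $Z$ be the number of zeros
of $F$ in this sector, counted with multiplicity.

\emph{Step 1: the number of solutions is at most $Z$.} Consider a solution with
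$s=s_*$, and suppose that $d$ of its coordinates in $J$ are double roots. It
accounts for $2^d$ of the factors $f_\epsilon$. As $s\to s_*$, each of these is
$O(|s-s_*|)$ if $d=0$, and $O(|s-s_*|^{1/2})$ if $d\ge1$. In both cases their
product is $O(|s-s_*|)$. Different solutions with the same $s_*$ account for
disjoint sets of factors. So the order of $F$ at $s_*$ is at least the number
of these solutions.

\emph{Step 2: the boundary rays.} Let $\arg s=\beta$. By
Lemmas~\ref{lem:single} and~\ref{lem:paired}, for every $\epsilon$ we have
\[
  L\big(f_\epsilon(s)\big)>k(s_0)-\sum_{j\in J}w_j(x_j^0)^q=0 .
\]
Put $g_\epsilon(s)=f_\epsilon(s)/(s_0-s)$. By \eqref{eq:L},
\begin{equation}\label{eq:halfplane}
  \im g_\epsilon(s)>0\qquad\text{for }\arg s=\beta\text{ and all }\epsilon .
\end{equation}
For small $\delta>0$ and large $R$, let $\Gamma$ be the following path. It runs
from $R$ to $Re^{\ii\beta}$ along a circular arc, then to $\delta e^{\ii\beta}$
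along the ray, and then to $\delta$ along a circular arc. By
Lemmas~\ref{lem:roots} and~\ref{lem:paired}, the paired roots are distinct on
$\Gamma$, so we can label them continuously. The asymptotics in Steps 3 and 4
show that no $g_\epsilon$ vanishes in the sector for $|s|\le\delta$ or
$|s|\ge R$. By \eqref{eq:halfplane}, we can choose $\arg g_\epsilon$
continuously on $\Gamma$ with values in $(0,\pi)$ on the ray. We apply the
argument principle to $F(s)/(s_0-s)^{2^M}$ and use conjugation symmetry. This
gives
\begin{equation}\label{eq:winding}
  Z-2^M=\frac1\pi\sum_\epsilon
  \big(\arg g_\epsilon(\delta)-\arg g_\epsilon(R)\big).
\end{equation}

\emph{Step 3: the large arc.} Here $c\to0$. Suppose that $f_\epsilon$ contains
a root asymptotic to $c^{-1/(m-1)}$. Then $f_\epsilon\sim-Cs^{m/(m-1)}$ and
$g_\epsilon\sim Cs^{1/(m-1)}$ for some $C>0$. The argument of $g_\epsilon$ on
the ray tends to $\beta/(m-1)=\pi/m$. Hence $\arg g_\epsilon(R)\to0$.

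By Lemma~\ref{lem:roots}, this covers all $\epsilon$ if $I_-\ne\emptyset$, and
all but one if $I_-=\emptyset$. In the exceptional factor every root tends to
its $v_i$. If $b_1>0$, then $g_\epsilon\to-b_1$. If $b_1=0$, then
$g_\epsilon\sim-C/s$ with
\[
  C=b_0+\sum_{i\in I_+}w_iv_i^q-\sum_{j\in J}w_jv_j^q .
\]
This constant is positive by \eqref{eq:outer}, because $x_i^0\le v_i$ on $I_+$
and $x_j^0>v_j$ on $J$. In both cases, the normalization on the ray forces
$\arg g_\epsilon(R)\to\pi$. Therefore
\[
  \sum_\epsilon\arg g_\epsilon(R)\to\pi\,[I_-=\emptyset].
\]

\emph{Step 4: the small arc.} Here $c\to\infty$, and all roots tend to $0$. If
$b_0\ne0$, then $g_\epsilon\to b_0/s_0$, and so
$\arg g_\epsilon(\delta)\to\pi[b_0<0]$. If $b_0=0$, Lemma~\ref{lem:roots} gives
$g_\epsilon\sim C_\epsilon s/s_0$, where
\[
  C_\epsilon=\kappa+\sum_{j\in J}w_jv_j^{\bar q}e^{\pm\ii\pi/m}
\]
and each choice of the $M$ signs occurs once. Since $\kappa>0$ and
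$\pi/m\le\pi/2$, we have $C_\epsilon\ne0$ and $|\Arg C_\epsilon|<\pi/m$. Thus
$\beta+\Arg C_\epsilon\in(0,\pi)$, and so
$\arg g_\epsilon(\delta)\to\Arg C_\epsilon$. Opposite choices of signs give
conjugate values of $C_\epsilon$, so these limits sum to zero. In all cases,
\[
  \sum_\epsilon\arg g_\epsilon(\delta)\to2^M\pi\,[b_0<0].
\]
Substituting both limits into \eqref{eq:winding} shows that $Z$ equals
\eqref{eq:allowance}. Step~1 completes the proof. \hfill$\Box$

\section{The Number of Real Critical Points}\label{s:results}

We first remove the coefficients from the inner equations. The critical
equations for $X_{q,r}$ are $x_i+ca_ix_i^{q-1}=v_i$. Multiply $x_i$ and $v_i$
by $a_i^{1/(q-2)}$, keep the same names for the new variables, and put
$w_i=a_i^{-2/(q-2)}$. The critical points become the nonzero vectors
$\mathbf x$ such that, for some real $c$,
\begin{equation}\label{eq:odd}
  x_i+cx_i^{q-1}=v_i\quad(i=1,\ldots,n),\qquad \sum_iw_ix_i^q=r .
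\end{equation}
For $p\ne2$, the same rescaling turns the critical points for $S_p$ into the
vectors $\mathbf z$ such that, for some real $\lambda$,
\begin{equation}\label{eq:sphere}
  z_i+\lambda z_i^{(p-1)}=v_i\quad(i=1,\ldots,n),\qquad
  \sum_iw_i|z_i|^p=1 ,
\end{equation}
where now $w_i=a_i^{-2/(p-2)}$. The proofs below use these coordinates.

\subsection{Fermat Hypersurfaces of Odd Degree}

\begin{theorem}\label{thm:odd}
Let $q\ge3$ be odd and $n\ge2$. For every $\mathbf v\in\mathbb R^n$,
\[
  N(X_{q,0},\mathbf v)\le2^{n-1}-1,\qquad
  N(X_{q,r},\mathbf v)\le2^n-1\quad(r\ne0).
\]
In each case, equality holds on a nonempty open set of points $\mathbf v$.
\end{theorem}

\noindent\textbf{Proof: } The exponent $m=q-1$ is even. If $c>0$ in
\eqref{eq:odd}, then $\mathbf x\le\mathbf v$ and $\mathbf x\ne\mathbf v$, so
$\sum_iw_iv_i^q>r$. The cases $c<0$ and $c=0$ are analogous. Hence, at every
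critical point, $c$ has the sign of $\sum_iw_iv_i^q-r$. If this number is zero,
the only possible critical point is $\mathbf v$. Otherwise, changing the signs
of $\mathbf x$, $\mathbf v$, $c$ and $r$ if necessary, we may assume that $c>0$
at all critical points.

Let $J=\{j:v_j<0\}$. For $j\in J$ we have $x_j<0$ and
$|x_j|-c|x_j|^m=|v_j|$. Place each remaining index in $I_+$ if $x_i\ge0$, and
in $I_-$ if $x_i<0$. The absolute values of the $x_i$ then solve
\eqref{eq:plus}--\eqref{eq:outer} with data $|v_i|$, $b_0=-r$ and $b_1=0$.
There are $2^{n-|J|}$ splittings $(I_+,I_-)$, and exactly one of them has
$I_-=\emptyset$.

If $r<0$, summing \eqref{eq:allowance} over all splittings gives $2^n-1$.

If $r\ge0$, only the splittings with $\kappa>0$ contribute. Exchanging $I_+$
and $I_-$ changes the sign of $\kappa$, so at most half of the splittings have
$\kappa>0$. If any of them does, then so does the one with $I_-=\emptyset$.
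Summing \eqref{eq:allowance} therefore gives at most $(1+[r>0])2^{n-1}-1$. This
proves the upper bounds.

For equality with $r=0$, take $\mathbf v>\mathbf 0$ such that none of the sums
$\sum_i\pm w_iv_i^{\bar q}$ vanishes. Then $J=\emptyset$, and exactly
$2^{n-1}-1$ splittings have $\kappa>0$ and $I_-\ne\emptyset$. For each of them,
$k(s)\sim\kappa s$ as $s\to0$ and $k(s)\to-\infty$ as $s\to\infty$. So $k$ has
a positive zero. The resulting critical points have different sign patterns,
and hence are distinct.

For equality with $r\ne0$, we may assume $r<0$. Let $\mathbf v=\mathbf 0$ and
$c>0$. Each inner equation in \eqref{eq:odd} has the simple roots $0$ and
$-c^{-1/(m-1)}$. Choose the second root on a nonempty set $T$ of indices, and
the first elsewhere. The outer equation becomes
$c^{-q/(m-1)}\sum_{i\in T}w_i=-r$, which has a simple positive root. This gives
$2^n-1$ critical points. By the Implicit Function Theorem, they persist for
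$\mathbf v$ near $\mathbf 0$. \hfill$\Box$

\begin{remark}
For the cone and $\mathbf v>\mathbf 0$, the proof describes all critical
points. There is exactly one for each nonempty set $T$ with
$\sum_{i\in T}w_iv_i^{\bar q}<\sum_{i\notin T}w_iv_i^{\bar q}$, and its
negative coordinates are those in $T$. It is given by the only sign change of
the concave function $k$, so it can be computed by two nested bisections, as
in~\cite{LiuYe}.
\end{remark}

\subsection{Fermat Hypersurfaces of Even Degree and $\ell_p$ Spheres}

\begin{theorem}\label{thm:sphere}
Let $3\le p<\infty$ or $1<p\le3/2$. For every $\mathbf v\in\mathbb R^n$,
\[
  N(S_p,\mathbf v)\le3^n-1 .
\]
Equality holds for all $\mathbf v$ in a neighborhood of the origin.
\end{theorem}

\noindent\textbf{Proof: } By symmetry we may assume $\mathbf v\ge\mathbf 0$.
For $\lambda\ge0$, each inner equation in \eqref{eq:sphere} has a unique root.
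This root lies in $[0,v_i]$, and it is strictly decreasing in $\lambda$ if
$v_i>0$. So there is at most one critical point with $\lambda\ge0$, and there
is none unless
\begin{equation}\label{eq:outside}
  \sum_iw_iv_i^p\ge1 .
\end{equation}

Now let $\lambda<0$. We change variables as follows.
\begin{itemize}
\item If $p\ge3$, put $q=p$, $\mathbf x=\mathbf z$, $c=|\lambda|$, and
$(b_0,b_1)=(1,0)$.
\item If $p\le3/2$, put $q=p/(p-1)\ge3$, $\mathbf x=\mathbf v-\mathbf z$,
$c=|\lambda|^{-m}$, and $(b_0,b_1)=(0,1)$. Then $\bar q=p$ and
$z_i=-cx_i^{(m)}$, so that $|z_i|^p=|x_i|^q/s$.
\end{itemize}
In both cases $\mathbf x\ne\mathbf 0$, and \eqref{eq:sphere} is equivalent to
\begin{equation}\label{eq:unified}
  x_i-cx_i^{(m)}=v_i\quad(i=1,\ldots,n),\qquad
  \sum_iw_i|x_i|^q=b_0+b_1s .
\end{equation}

We group the solutions by the sign pattern of $\mathbf x$. If $v_i>0$, place
$i$ in $J$ when $x_i>0$, and in $I_-$ when $x_i<0$. If $v_i=0$, place $i$ in
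$I_+$ when $x_i=0$, and in $I_-$ for either of the other two signs. The
absolute values of the $x_i$ then solve \eqref{eq:plus}--\eqref{eq:outer}. The
sum of $2^{|J|}$ over all patterns is $3^n$, because each index contributes a
factor $2+1$ or $1+1+1$. Exactly one pattern has $I_-=\emptyset$. By
Theorem~\ref{thm:count}, there are at most $3^n-1$ critical points with
$\lambda<0$.

It remains to improve this bound by one when \eqref{eq:outside} holds. For this
it suffices to find a pattern that has no solution although
\eqref{eq:allowance} is positive. If $p\ge3$, take the pattern with
$I_-=\emptyset$. It has $J\ne\emptyset$, so \eqref{eq:allowance} is at least
$1$. A solution would have $x_j>v_j$ for all $j\in J$, and hence
$\sum_iw_ix_i^p>1$, which is impossible. If $p\le3/2$, take the pattern in
which all coordinates are negative. Then \eqref{eq:allowance} equals $1$. Since
$b_0=0$ and $\kappa=1-\sum_iw_iv_i^p\le0$, there is no solution. This proves
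the upper bound.

At $\mathbf v=\mathbf 0$, each inner equation in \eqref{eq:unified} has the
simple roots $0$ and $\pm c^{-1/(m-1)}$. For each of the $3^n-1$ choices with
$\mathbf x\ne\mathbf 0$, the outer equation reads $Ws^{m/(m-1)}=b_0+b_1s$ for
some $W>0$. It has a simple positive root. The equations are continuously
differentiable, so these solutions persist for $\mathbf v$ near $\mathbf 0$.
\hfill$\Box$

\begin{remark}
For example, at most $8$ normals to a superellipse $a_1x_1^p+a_2x_2^p=1$ of
even degree $p\ge4$ pass through any point, when normals are counted by their
feet. In $\mathbb R^3$ the maximum is $26$. The corresponding complex bounds
are $p^2$ and $p^3-p^2+p$.
\end{remark}

\section{Conclusion}

We have determined the maximum number of real critical points of the Euclidean
distance on Fermat hypersurfaces, in every dimension and every degree at least
$3$. This answers the question raised in~\cite{Lee}. The maximum depends on the
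degree only through its parity. The proof extends the two zero finding problems
of~\cite{LiuYe} to complex multipliers, and it rests on a comparison between
complex and real roots of the inner equation on two rays.

Two related cases are not covered. The first is that of $\ell_p$ spheres with
non-integer $p\in(3/2,3)$, where the angles in Lemma~\ref{lem:paired} leave the
required range. The second is that of diagonal hypersurfaces of even degree
with coefficients of both signs, where multipliers of both signs contribute. We
do not know the maximum in either case.

\end{document}
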